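\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Equivalence between\\
Polynomial Bounds for KLS and the Generalized CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Lee and Vempala showed that polynomial bounds on the KLS constant are
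equivalent to polynomial rates of normal approximation for the inner product of
independent isotropic log-concave vectors. We give a short proof of their theorem
that uses neither stochastic calculus nor moment maps. It rests on two estimates.
First, under a log-concave density with covariance $A$, a $1$-Lipschitz function has
variance at most $66r(\Tr A^r)^{1/r}$ for every integer $r\ge2$. We prove this by
examining one explicit function at its maximum. It recovers Klartag's
$O(\sqrt{\log n})$ bound on the KLS constant, so one implication holds without its
hypothesis. Second, if $x,y$ are independent isotropic vectors in $\R^n$, $n\ge2$,
with Poincar\'e constants at most $P$, then $\ip xy$ is within $W_2$ distance
$4P\log n$ of $\Gauss(0,n)$. Sharper bounds are now known for log-concave densities;
the contribution here is the simplicity of the proof.
\end{abstract}

\section{Introduction}

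A high-dimensional convex body looks Gaussian from most directions. This is Klartag's
central limit theorem \cite{Kla07}, and it holds for every density that is
\emph{log-concave} (its logarithm is concave) and \emph{isotropic} (its mean is $0$ and
its covariance is $I$). The quality of the approximation is closely tied to an
isoperimetric quantity introduced by Kannan, Lov\'asz and Simonovits \cite{KLS95}.
We assume $n\ge2$ throughout.

\begin{defn}[KLS constant]
For a log-concave density $p$ on $\R^n$, let $\psi_p$ be the least number such that
$p(S)\le\psi_p\,p^+(S)$ for all Borel sets $S$ of measure $p(S)\le1/2$, where $p^+$
is the Minkowski boundary measure. Let $\psi_n$ be the supremum of $\psi_p$ over
isotropic log-concave $p$.
\end{defn}

Jiang, Lee and Vempala \cite{JLV} asked what happens when the direction is itself
drawn from an isotropic log-concave density. They measured the error in the following
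metric.

\begin{defn}[$W_2$ distance]
For real random variables $X$ and $Y$, $W_2(X,Y)$ is the infimum of
$(\E(X-Y)^2)^{1/2}$ over all couplings of their laws.
\end{defn}

Their \emph{Generalized CLT} conjecture is that $W_2(\ip xy,G)=O(1)$ for independent
isotropic log-concave $x,y$ in $\R^n$ and $G\sim\Gauss(0,n)$. Their main theorem,
which we reprove, compares it with the KLS conjecture $\psi_n=O(1)$.

\begin{thm}[Generalized CLT and KLS \cite{JLV}]\label{thm:main}
Let $0<\epsilon<1/2$, $\delta>0$ and $G\sim\Gauss(0,n)$.
\begin{enumerate}
\item Suppose that $W_2(\ip xy,G)=O(n^{1/2-\epsilon})$ whenever $x,y$ are independent
samples from a common isotropic log-concave density on $\R^n$. Then
$\psi_n=O(n^{1/4-\epsilon/2+\delta})$.
\item Suppose that $\psi_n=O(n^{1/4-\epsilon/2})$. Then
$W_2(\ip xy,G)=O(n^{1/2-\epsilon+\delta})$ whenever $x\sim p$ and $y\sim q$ are
independent and $p,q$ are isotropic log-concave densities on $\R^n$.
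\end{enumerate}
\end{thm}

The original proof uses Eldan's stochastic localization \cite{Eld13,LV} in both
directions, along with a series of tensor inequalities and an iteration on the exponent
of $\psi_n$. Later results imply the theorem. Chen \cite{Chen21} proved
$\psi_n=n^{o(1)}$, which gives part 1. This was improved to a polylogarithm by Klartag
and Lehec \cite{KL22} and to $O(\sqrt{\log n})$ by Klartag \cite{Kla23}; see
\cite{KL25} for an exposition. These proofs also use stochastic localization. The KLS
conjecture was settled in 2026 \cite{BKL,SZ,BK}. The shortest proof we have seen,
presented by E.~Milman \cite{Mil26}, uses the existence and regularity of the moment
map, Bochner formulas for its Hessian metric, and an extremal problem for matrix
fields. That note also remarks that the moment map recovers Klartag's bound. As for
part 2, Liu \cite{Liu} derived the Generalized CLT conjecture from moment-map estimates
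of Letwin \cite{Let}.

Theorem~\ref{thm:main} needs much less machinery than any of these. We derive it from
the two theorems below, and prove both in full. Write $\norm A_r=(\Tr A^r)^{1/r}$ for a
positive semidefinite matrix $A$.

\begin{thm}\label{thm:var}
Let $p$ be a log-concave density on $\R^n$ with covariance $A$. For every
$1$-Lipschitz function $f$ and every integer $r\ge2$,
\[
\Var_p f\le66\,r\,\norm A_r .
\]
\end{thm}

\begin{thm}\label{thm:clt}
Let $x,y$ be independent isotropic random vectors in $\R^n$, $n\ge2$, each with
Poincar\'e constant at most $P$, and let $G\sim\Gauss(0,n)$. Then
\[
W_2(\ip xy,G)\le4P\log n .
\]
\end{thm}

\begin{remark}
Theorem~\ref{thm:var} yields $\psi_n=O(\sqrt{\log n})$. We therefore prove the
conclusion of part 1 outright and never use its hypothesis. Theorem~\ref{thm:clt} does
not require log-concavity, and it yields part 2 as a direct implication. Our argument
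does not reach the dimension-free bounds quoted above.
\end{remark}

The proof of Theorem~\ref{thm:var} compares $p$ with the densities proportional to
$e^{\ip cx-t|x|^2/2}p(x)$. Let $v(t,c)$ be the variance of $f$ under such a density, let
$N(t,c)$ be the $r$-norm of its covariance, and let $M=66r$. We show that
\begin{equation}\label{eq:H}
H=v+\sqrt{Mt}\;v^{3/2}-MN
\end{equation}
cannot have a positive maximum, by the second derivative test. At $t=0$ and $c=0$, the
inequality $H\le0$ is the theorem. There is no random process to construct, no stopping
time, no deviation estimate and no induction. For Theorem~\ref{thm:clt}, the Poincar\'e
inequality shows directly that $\ip xy$ nearly satisfies Stein's identity. No Stein
kernel has to be built.

\paragraph{Sources of the ideas.}
The work closest to Theorem~\ref{thm:var} is Klartag's \cite{Kla23}.
Lemma~\ref{lem:lich} and its proof are his, as is the plan of combining it with
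localization and Theorem~\ref{thm:milman}. The family of densities, the potential
$\Tr A^r$ and the use of the Poincar\'e inequality on third moments come from
\cite{Eld13,LV,Chen21}. The heat-equation view of localization appears in \cite{KP},
and sorting the third-moment tensor by eigenvalue is a device used by Guan \cite{Guan}.
Brazitikos \cite{Bra} has removed stochastic calculus from the proof of the slicing
theorem, by a different argument.

The work closest to Theorem~\ref{thm:clt} is Liu's \cite{Liu}. Poincar\'e inequalities
were used earlier for normal approximation in \cite{CFP,BCG}. The interpolation in
Section~\ref{sec:clt} follows Ledoux, Nourdin and Peccati \cite{LNP}, and its
higher-order forms are due to Bonis \cite{Bon} and Fathi \cite{Fat}. What we have not
found in earlier work is the maximum principle for \eqref{eq:H} and
Lemma~\ref{lem:stein}.

\section{Preliminaries}

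\subsection{Notation and Definitions}

We write $|\cdot|$ for the Euclidean norm, $\norm\cdot_F$ and $\norm\cdot_\op$ for the
Frobenius and operator norms, and $\norm w_{L^2}=(\E w^2)^{1/2}$. The covariance of a
scalar with a vector or a matrix is taken entry by entry. The \emph{Poincar\'e constant}
of a random vector $x$, or of its law, is the least $P$ such that
$\Var h(x)\le P\,\E|\nabla h(x)|^2$ for all locally Lipschitz $h$. Orthogonal
projections do not increase it, and it is at least $1$ if $x$ is isotropic.

We call a density \emph{regular} if it vanishes outside a ball $\{|x|\le R\}$ and equals
$e^{-V}$ on that ball, where $V$ is a smooth convex function on $\R^n$.

\subsection{Log-concave densities}

We quote two standard comparisons. They serve only to pass between $\psi_p$ and
variances, and they give no bound on either.

\begin{thm}[Maz'ya, Cheeger \cite{Che70}]\label{thm:cheeger}
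The Poincar\'e constant of a log-concave density $p$ is at most $4\psi_p^2$.
\end{thm}

\begin{thm}[E.~Milman \cite{Mil09}]\label{thm:milman}
There is a universal constant $C$ such that every log-concave density $p$ satisfies
$\psi_p^2\le C\sup_f\Var_pf$, where $f$ ranges over $1$-Lipschitz functions.
\end{thm}

The next lemma is used in both directions of the equivalence.

\begin{lem}\label{lem:cov}
Let $x$ have mean zero, covariance $A$ and Poincar\'e constant at most $P$. For any
square-integrable real random variable $w$,
\[
|\Cov(w,x)|^2\le\norm A_\op\Var w,\qquad
\norm{\Cov(w,xx^T)}_F^2\le4P\norm A_\op\Var w .
\]
\end{lem}

\begin{proof}
Let $b=\Cov(w,x)$ and $B=\Cov(w,xx^T)$. Then $|b|^2=\Cov(w,\ip bx)$ and
$\norm B_F^2=\Cov(w,x^TBx)$. Apply Cauchy--Schwarz, together with
\[
\Var\ip bx\le\norm A_\op|b|^2,\qquad
\Var(x^TBx)\le4P\,\E|Bx|^2\le4P\norm A_\op\norm B_F^2 .\qedhere
\]
\end{proof}

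We also need Klartag's improved Lichnerowicz inequality. On a ball its proof takes a
few lines.

\begin{lem}[\cite{Kla23}]\label{lem:lich}
Let $e^{-V}$ be a regular density with covariance $A$ and Poincar\'e constant $P$.
If $\nabla^2V\succeq tI$ on the ball for some $t\ge0$, then $tP^2\le\norm A_\op$.
\end{lem}

\begin{proof}
Let $L=\Delta-\ip{\nabla V}{\nabla}$. By classical elliptic theory, $\lambda=1/P$ is the
first nonzero Neumann eigenvalue of $-L$ on the ball, and it has an eigenfunction $u$
that is smooth up to the boundary. Normalize it so that $\E u^2=1$. Then $\E u=0$ and
$\E|\nabla u|^2=\lambda$. Differentiating $Lu=-\lambda u$ gives
\[
\tfrac12L|\nabla u|^2
=\norm{\nabla^2u}_F^2+\ip{\nabla^2V\,\nabla u}{\nabla u}-\lambda|\nabla u|^2 .
\]
On the boundary $\ip{\nabla u}{x}=0$. Differentiating this along the tangent vector
$\nabla u$ gives $\ip{\nabla^2u\,\nabla u}{x}=-|\nabla u|^2$. So the outer normal
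derivative of $|\nabla u|^2$ is nonpositive, and the divergence theorem gives
$\E L|\nabla u|^2\le0$. Hence
\[
\lambda^2-t\lambda\ \ge\ \E\norm{\nabla^2u}_F^2\ \ge\
\lambda\bigl(\lambda-|\E\nabla u|^2\bigr),
\]
where the last step is the Poincar\'e inequality for each $\partial_iu$. Thus
$t\le|\E\nabla u|^2$. Integration by parts gives
$\E\nabla u=-\E[x\,Lu]=\lambda\Cov(u,x)$, so $t\le\lambda^2\norm A_\op$ by
Lemma~\ref{lem:cov}.
\end{proof}

\section{Deterministic Localization}

\subsection{The family and its basic properties}

\begin{defn}\label{def:family}
Let $p$ be a regular density. For $t\ge0$ and $c\in\R^n$, let $p_{t,c}$ be the density
proportional to $e^{\ip cx-t|x|^2/2}p(x)$. Denote its mean, covariance and Poincar\'e
constant by $\mu$, $A$ and $P$. On functions of $(t,c)$, define the operator
\[
\D=\partial_t+\tfrac12\Delta_c+\ip{\mu}{\nabla_c}.
\]
\end{defn}

In the rest of this section, $\E$, $\Var$ and $\Cov$ refer to $x\sim p_{t,c}$, and
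$\partial_k=\partial/\partial c_k$. Since $p$ has compact support, expectations of
bounded functions are smooth in $(t,c)$, up to and including $t=0$. The operator $\D$
is the generator of stochastic localization, but we need only its chain rule: for
smooth $\Psi$ and a smooth vector- or matrix-valued $F(t,c)$,
\begin{equation}\label{eq:chain}
\D\,\Psi(F)=\Psi'(F)[\D F]+\tfrac12\sum_k\Psi''(F)[\partial_kF,\partial_kF].
\end{equation}

\begin{lem}\label{lem:basic}
For bounded functions $g,h$ on the support of $p$,
\[
\D\Cov(g,h)=-\ip{\Cov(g,x)}{\Cov(h,x)} .
\]
In particular $\D A=-A^2$. Moreover
$\partial_kA_{ij}=T_{ijk}:=\E(x-\mu)_i(x-\mu)_j(x-\mu)_k$.
\end{lem}

\begin{proof}
Let $J_g=\int g(x)e^{\ip cx-t|x|^2/2}p(x)\,dx$, so that $\E g=J_g/J_1$. Differentiating
gives $\nabla_cJ_1=\mu J_1$ and $\nabla_c\E g=\Cov(g,x)$. The latter, applied to the
terms of $A_{ij}=\E x_ix_j-\E x_i\,\E x_j$, gives the formula for $\partial_kA_{ij}$.

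Every $J_g$ is annihilated by $\partial_t+\frac12\Delta_c$. Therefore
\[
0=(\partial_t+\tfrac12\Delta_c)(J_1\,\E g)=J_1\,\D\,\E g .
\]
Now \eqref{eq:chain} gives
$\D(\E gh-\E g\,\E h)=-\ip{\nabla_c\E g}{\nabla_c\E h}$, as claimed.
\end{proof}

\subsection{Derivatives of the potential}

Fix a $1$-Lipschitz function $f$ and an integer $r\ge2$, and put
\[
v=\Var f,\qquad N=\norm A_r .
\]
The Poincar\'e inequality and Lemma~\ref{lem:lich}, applied to $p_{t,c}$, give
\begin{equation}\label{eq:static}
v\le P,\qquad tP^2\le N .
\end{equation}

\begin{lem}\label{lem:drift}
We have $\D v\ge-NP$ and $\D N\le6(r-1)NP$.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:cov},
$\D v=-|\Cov(f,x)|^2\ge-\norm A_\op v\ge-NP$.

For the second bound, fix $(t,c)$ and choose orthonormal coordinates in which $A$ is
diagonal at this point, with entries $\lambda_1\ge\dots\ge\lambda_n>0$. Apply
Lemma~\ref{lem:cov} to the projection of $x-\mu$ onto the coordinates $i,\dots,n$, with
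$w=x_i-\mu_i$. This gives
\[
\sum_{j,k\ge i}T_{ijk}^2\le4P\lambda_i^2 .
\]
By \eqref{eq:chain} and Lemma~\ref{lem:basic},
\begin{align*}
\D\Tr A^r
&=-r\Tr A^{r+1}+\frac r2\sum_{i,j,k}\ \sum_{a=0}^{r-2}
  \lambda_i^a\lambda_j^{r-2-a}\,T_{ijk}^2\\
&\le\frac{r(r-1)}2\sum_{i,j,k}\lambda_{\min(i,j,k)}^{r-2}\,T_{ijk}^2\\
&\le\frac{3r(r-1)}2\sum_i\lambda_i^{r-2}\sum_{j,k\ge i}T_{ijk}^2
\ \le\ 6r(r-1)P\,\Tr A^r .
\end{align*}
The factor $3$ counts the positions of the smallest index in the symmetric tensor $T$.
Since $s\mapsto s^{1/r}$ is concave, \eqref{eq:chain} gives
$\D N\le\frac1rN^{1-r}\,\D\Tr A^r\le6(r-1)NP$.
\end{proof}

\section{From the Maximum Principle to KLS}

\subsection{Bounding the potential}

The bounds of Lemma~\ref{lem:drift} allow $v-MN$ to decrease under $\D$ at a rate of
order $rMN^{3/2}/\sqrt t$. Where $v$ is at least of order $MN$, the time derivative of
the middle term of \eqref{eq:H} is at least of order $M^2N^{3/2}/\sqrt t$. It therefore
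wins once $M$ is a large multiple of $r$.

\begin{lem}\label{lem:max}
Let $p$ be regular and $M=66r$. Then $H=v+\sqrt{Mt}\,v^{3/2}-MN\le0$ for all $t\ge0$
and $c\in\R^n$.
\end{lem}

\begin{proof}
We may assume that $f$ is not constant on the ball $\{|x|\le R\}$ supporting $p$, so
that $v>0$ everywhere. By \eqref{eq:static} we have $tv^2\le N$, and hence
\begin{equation}\label{eq:upper}
H\le v+\sqrt{MNv}-MN\le\tfrac12(3v-MN).
\end{equation}

We claim that $v\to0$ as $t+|c|\to\infty$. Since $N\le\Tr A\le R^2$, we have
$v\le R/\sqrt t$, which handles large $t$. For bounded $t$, the density $p_{t,c}$ is
proportional to $e^{\ip cx}$ times a function lying between two fixed positive
constants on the ball. As $|c|\to\infty$ it therefore concentrates, uniformly, at the
boundary point $x_c=Rc/|c|$, and $v\le\E|x-x_c|^2\to0$.

Suppose that $H$ is positive somewhere. By \eqref{eq:upper} and the claim, $H$ attains
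a positive maximum at some point $(t,c)$. Here $t>0$, because
$H(s,c)-H(0,c)=\sqrt{Ms}\,v(0,c)^{3/2}+O(s)$ is positive for small $s>0$. So the first
derivatives of $H$ vanish at $(t,c)$ and $\Delta_cH\le0$, which gives $\D H\le0$.

On the other hand, \eqref{eq:chain}, the convexity of $s\mapsto s^{3/2}$ and
Lemma~\ref{lem:drift} give
\[
\D H\ \ge\ \frac12\sqrt{\frac Mt}\;v^{3/2}
-\Bigl(1+\frac32\sqrt{Mtv}\Bigr)NP-6(r-1)MNP .
\]
Since $H>0$ at this point, \eqref{eq:upper} gives $MN<3v$. Combining this with
\eqref{eq:static},
\[
\frac12\sqrt{\frac Mt}\;v^{3/2}>\frac{M^2N}{6\sqrt3}\sqrt{\frac Nt}>\frac{M^2NP}{11},
\qquad
Mtv\le\frac{MN}v<3 .
\]
As $1+\frac32\sqrt3<6M$, we obtain $\D H>(M/11-6r)\,MNP=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var} and of the first implication}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
For regular $p$, take $t=0$ and $c=0$ in Lemma~\ref{lem:max}. For general $p$, the
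convolution of $p$ with $\Gauss(0,\eta I)$ is smooth, positive and, by the
Pr\'ekopa--Leindler inequality, log-concave. Conditioning it on $\{|x|\le R\}$ gives a
regular density. Let $R\to\infty$ and then $\eta\to0$. The covariance and the variance
of $f$ converge to their values under $p$, because $p$ has finite second moments and
$f$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Take $r=1+\lceil\log n\rceil$, so that $\norm I_r=n^{1/r}\le e$. Theorems~\ref{thm:var}
and~\ref{thm:milman} give $\psi_n=O(\sqrt{\log n})$. This is
$O(n^{1/4-\epsilon/2+\delta})$, since $\epsilon<1/2$.
\end{proof}

\section{From KLS to Generalized CLT}\label{sec:clt}

Let $x,y$ and $P$ be as in Theorem~\ref{thm:clt}, and put $Z=\ip xy/\sqrt n$, so that
$\E Z=0$ and $\E Z^2=1$. A standard Gaussian $g$ is characterized by Stein's identity
$\E g\varphi(g)=\E\varphi'(g)$. The next lemma says that $Z$ nearly satisfies it.

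\begin{lem}\label{lem:stein}
If $\varphi:\R\to\R$ is smooth and bounded, with bounded derivatives, then
\[
\bigl|\E[Z\varphi(Z)-\varphi'(Z)]\bigr|
\le\frac P{\sqrt n}\Bigl(2\norm{\varphi'(Z)}_{L^2}+\norm{\varphi''(Z)}_{L^2}\Bigr).
\]
\end{lem}

We first deduce the theorem, by rotating $Z$ into a Gaussian and bounding the speed of
its quantiles.

\begin{proof}[Proof of Theorem~\ref{thm:clt} using Lemma~\ref{lem:stein}]
Let $g\sim\Gauss(0,1)$ be independent of $Z$. For $0<s\le\pi/2$, put
\[
Z_s=Z\cos s+g\sin s,\qquad
\dot Z_s=-Z\sin s+g\cos s,\qquad
b_s(z)=\E[\dot Z_s\mid Z_s=z].
\]
With $\Phi$ the standard normal distribution function, $Z_s$ has distribution function
$F_s(z)=\E\,\Phi\bigl((z-Z\cos s)/\sin s\bigr)$. This is $C^1$ in $(s,z)$ and has
$\partial_zF_s>0$. Differentiating under the expectation gives
$\partial_sF_s=-b_s\,\partial_zF_s$. The quantile function $Q_s=F_s^{-1}$ therefore
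satisfies $\partial_sQ_s=b_s(Q_s)$. Couple the variables $Z_s$ through their quantiles
and use Minkowski's inequality. For $0<s_0\le\pi/2$, this gives
\begin{equation}\label{eq:length}
W_2(Z_{s_0},g)\le\int_{s_0}^{\pi/2}\norm{b_s(Z_s)}_{L^2}\,ds .
\end{equation}

To bound the integrand, take $h\in C_c^\infty(\R)$ and let
$\varphi(z)=\E\,h(z\cos s+g\sin s)$. Gaussian integration by parts gives
\[
\varphi'(Z)=\cot s\;\E[g\,h(Z_s)\mid Z],\qquad
\varphi''(Z)=\cot^2s\;\E[(g^2-1)\,h(Z_s)\mid Z].
\]
The first identity shows that
$\E[\dot Z_s\,h(Z_s)]=-\sin s\;\E[Z\varphi(Z)-\varphi'(Z)]$. By Cauchy--Schwarz, the
two identities also give
\[
\norm{\varphi'(Z)}_{L^2}\le\cot s\,\norm{h(Z_s)}_{L^2},\qquad
\norm{\varphi''(Z)}_{L^2}\le\sqrt2\,\cot^2s\,\norm{h(Z_s)}_{L^2}.
\]
Apply Lemma~\ref{lem:stein} and take the supremum over $h$ with
$\norm{h(Z_s)}_{L^2}\le1$. We get
\[
\norm{b_s(Z_s)}_{L^2}\le\frac P{\sqrt n}\,(2\sin s+\sqrt2\cos s)\cot s
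\le\frac{\sqrt6\,P}{\sqrt n}\cot s .
\]

Choose $s_0$ with $\sin s_0=1/\sqrt n$. Then
$\int_{s_0}^{\pi/2}\cot s\,ds=\frac12\log n$ and $\E(Z-Z_{s_0})^2=2-2\cos s_0\le2/n$.
By \eqref{eq:length} and the triangle inequality,
\[
W_2(\ip xy,G)=\sqrt n\,W_2(Z,g)\le\sqrt2+\frac{\sqrt6}2\,P\log n\le4P\log n,
\]
where the last step uses $P\ge1$ and $n\ge2$.
\end{proof}

To prove the lemma, we write the error in Stein's identity as the correlation of $x$
with a vector field that has a small Jacobian.

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
For $a\in\R^n$, put $Y_a=\ip ay/\sqrt n$ and define
\[
m(a)=\E\varphi'(Y_a),\qquad
\bar m=\E\,m(x)=\E\varphi'(Z),\qquad
U(a)=\sqrt n\;\E[y\,\varphi(Y_a)]-\bar m\,a .
\]
Since $x$ and $y$ are independent and $\E|x|^2=n$,
\[
\E\ip x{U(x)}=n\,\E[Z\varphi(Z)-\varphi'(Z)] .
\]
Since $y$ is isotropic, the Jacobian of $U$ and the gradient of $m$ are
\[
\nabla U(a)=\Cov\bigl(\varphi'(Y_a),yy^T\bigr)+(m(a)-\bar m)I,\qquad
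\sqrt n\,\nabla m(a)=\Cov\bigl(\varphi''(Y_a),y\bigr).
\]
By Lemma~\ref{lem:cov} for $y$, the first term of $\nabla U(a)$ has squared Frobenius
norm at most $4P\,\E\varphi'(Y_a)^2$, and $n|\nabla m(a)|^2\le\E\varphi''(Y_a)^2$. The
Poincar\'e inequality for $x$ then bounds the second term:
\[
\E\norm{(m(x)-\bar m)I}_F^2=n\Var m(x)\le P\,\E\varphi''(Z)^2 .
\]
Therefore
\[
\bigl(\E\norm{\nabla U(x)}_F^2\bigr)^{1/2}
\le\sqrt P\,\Bigl(2\norm{\varphi'(Z)}_{L^2}+\norm{\varphi''(Z)}_{L^2}\Bigr).
\]
Finally, $\E x=0$, Cauchy--Schwarz and the Poincar\'e inequality for each coordinate of
$U$ give
\[
\bigl|\E\ip x{U(x)}\bigr|
\le\sqrt n\,\Bigl(\sum_i\Var U_i(x)\Bigr)^{1/2}
\le\sqrt{nP}\,\bigl(\E\norm{\nabla U(x)}_F^2\bigr)^{1/2}.
\]
Dividing by $n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
By Theorem~\ref{thm:cheeger}, we may take $P=4\psi_n^2$ in Theorem~\ref{thm:clt}. Hence
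\[
W_2(\ip xy,G)\le16\,\psi_n^2\log n=O(n^{1/2-\epsilon}\log n)
=O(n^{1/2-\epsilon+\delta}).\qedhere
\]
\end{proof}

\end{document}
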